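# What Is a Sign Packet Worth? Tight Sign–Modulus Trade-offs for Federated Learning With a Deterministic Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-prioritized federated learning (SP-FL) sends the signs and moduli of a gradient in separate packets, and replaces lost moduli by a compensation vector. We determine how much any deterministic server can gain from such sign packets. The losses are $L$-smooth and nonconvex, the initial gap is $\Delta$, each local gradient is within $\zeta$ of the global one, and the worst-case losses may depend on the packet-loss pattern. Let $l$ be the dimension, $K$ the number of devices, $\varepsilon$ the target gradient norm, and $T=L\Delta/\varepsilon^2\gg1$. Given $N\ge3T$ rounds of error-free signs and $M$ modulus packets, there are three regimes. Above an accuracy threshold of order $\zeta\min\{\sqrt K,l^{1/6}\}$, it is necessary and sufficient that $M+N/l$ reach order $T$, so one modulus packet is worth about $l$ rounds of signs. Between $2\zeta$ and a constant fraction of this threshold, for $T\gg l$, order $T$ modulus packets are necessary and sufficient however large $N$ is. Below $\zeta/18$, the number is of order $KT$. With identical losses and signs alone, the optimal gradient norm is $(1+o(1))\sqrt{lL\Delta/N}$ as $l,N/l\to\infty$. For randomized servers and random packet losses, we prove a converse that holds when $l$ is polynomially large in $N$ and $T$.

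## I. Introduction

In wireless federated learning (FL), a parameter server (PS) trains a model from gradients sent over unreliable links. Yue et al. [1] proposed SP-FL, which protects the signs of a gradient more strongly than its moduli. When only the signs arrive, the PS multiplies them by a compensation vector, such as the moduli of an earlier gradient. The design rests on a one-step upper bound and on experiments. This leaves open how far a better compensation vector, or a different use of the same packets, could improve training.

Sign-based training has mostly been analyzed one algorithm at a time. With exact gradients, the standard analysis of sign descent [2] gives $O(lT)$ rounds. Tao et al. [7] proved matching $\ell_1$-norm bounds for SignSGD with a constant step size under $\ell_\infty$-smoothness, but their lower bound does not cover other update rules. Majority vote can fail on heterogeneous data [3], and the remedies in [3], [4] change what the devices send. Weighting coordinates by sign agreement was proposed in [5], [6].

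Algorithm-independent bounds are known for other oracles. With full gradients, $\Omega(T)$ queries are needed in high dimension [8], and already in one dimension for deterministic methods without function values [9]. The compression bounds of [10] choose the worst compressor in a class, so they do not apply to the sign map. None of these results determines the value of a sign packet relative to a modulus packet.

Our contributions are as follows.

- We show that every deterministic PS needs $M+N/l\ge(T-2)/8$, even with identical losses, in every dimension $l\ge2$. The proof treats the iterates as nodes of an electrical network and uses Foster's theorem to find a coordinate in which the gradient can be hidden.
- We locate the accuracy below which signs cannot replace moduli for a deterministic PS when $T\gg l$. It is $\Theta(\zeta\min\{\sqrt K,l^{1/6}\})$, and it is $(1+o(1))\zeta\sqrt{K-1}$ when $K^3/l\to0$.
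- We give schemes that match these converses up to constants. For identical losses and signs alone, we also match the leading constant as $l,N/l\to\infty$.
- We show that a randomized PS whose moduli arrive with probability $p$ needs $\Omega(T/p)$ rounds, provided that $l$ is polynomially large in $T/p$.

Section II gives the model, Section III the converses, and Section IV the matching schemes. Section V evaluates the bounds, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$-th basis vector, $w^{(i)}$ is the $i$-th entry of $w$, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The sign bit $s(t)$ is $+1$ for $t>0$ and $-1$ otherwise, and is applied entrywise. The opposite convention at zero is equivalent under $w\mapsto-w$.

## II. System Model and Problem Formulation

### A. Federated Learning Model

Device $k\in\{1,\dots,K\}$ holds a loss $F_k:\mathbb R^l\to\mathbb R$. The global loss is $F=\frac1K\sum_kF_k$, and the initial model is $w_1=0$.

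**Assumption 1.** Each $F_k$ is $L$-smooth, and $F(w_1)-\inf F\le\Delta$.

**Assumption 2.** $\|\nabla F_k(w)-\nabla F(w)\|\le\zeta$ for all $k$ and $w$.

These are the smoothness and dissimilarity conditions of [1], with a common dissimilarity bound and a bound on the global gap. The local gaps are unrestricted. An *instance* is a family $(F_k)$ satisfying both assumptions.

### B. Transmission Model

In round $n=1,\dots,N$, the PS broadcasts $w_n$ and receives $s(\nabla F_k(w_n))$ from every device without error. It also receives the exact moduli of the devices in a set $\mathcal S_n$, where $\sum_n|\mathcal S_n|\le M$. A round with $\mathcal S_n\neq\emptyset$ is a *modulus round*.

The PS receives nothing else. In particular, function values are not part of the model, and neither are the scalar norms that [1] uses for resource allocation.

The PS is *deterministic* if $w_n$ and $\mathcal S_n$ are functions of the earlier observations. This covers any fixed packet-loss pattern and any deterministic scheduling rule. Memory and computation are unlimited.

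The output $\hat w$ is one of $w_1,\dots,w_N$, drawn from a distribution determined by the observations. The *error* is $\mathbb E\|\nabla F(\hat w)\|$, which includes both the last-iterate and the averaged gradient norm. A PS *attains* $\varepsilon$ if its error is at most $\varepsilon$ on every instance.

## III. Converse Analysis

### A. Preliminary Lemmas

Fix points $w_1,\dots,w_N\in\mathbb R^l$ and numbers $a,\Lambda>0$. The *$i$-profit* of a walk $n_0,\dots,n_q$ on $\{1,\dots,N\}$, with $q\ge0$, is

$$\sum_{t=1}^q\Big[a\big(w_{n_t}^{(i)}-w_{n_{t-1}}^{(i)}\big)-\frac\Lambda4\|w_{n_t}-w_{n_{t-1}}\|^2\Big].$$

Let $P_i$ be the largest $i$-profit. Deleting a cycle never lowers the profit, so $P_i$ is attained by a simple path.

**Lemma 1.** $\sum_{i=1}^lP_i\le(N-1)a^2/\Lambda$.

*Proof.* For each $i$, choose an optimal simple path, from $\alpha_i$ to $\beta_i$. Put the edges of all these paths, with multiplicity, into one multigraph, and regard each edge as a unit resistor. We use three standard facts about the effective resistance $R_{\rm eff}$ [13].

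1. For any potential $u$ and connected nodes $\alpha,\beta$, we have $(u_\alpha-u_\beta)^2\le R_{\rm eff}(\alpha,\beta)\sum_{\text{edges }nn'}(u_n-u_{n'})^2$.
2. $R_{\rm eff}$ satisfies the triangle inequality on each component.
3. The sum of $R_{\rm eff}$ over all edges is $N$ minus the number of components (Foster's theorem [14]).

Facts 2 and 3 give $\sum_iR_{\rm eff}(\alpha_i,\beta_i)\le N-1$. Let $D=\sum_{\text{edges }nn'}\|w_n-w_{n'}\|^2$. Apply Fact 1 to $u_n=w_n^{(i)}$, sum over $i$, and use the Cauchy–Schwarz inequality:

$$\sum_i\big(w_{\beta_i}^{(i)}-w_{\alpha_i}^{(i)}\big)\le\sqrt{(N-1)D}.$$

Therefore $\sum_iP_i\le a\sqrt{(N-1)D}-\Lambda D/4\le(N-1)a^2/\Lambda$. ∎

A coordinate with small profit can carry a constant gradient at little cost in loss.

**Lemma 2.** For each $i$, there is a $\Lambda$-smooth $f$ such that, for every $n$,

$$\nabla f(w_n)=-ae_i,\qquad f(w_n)-\inf f\le P_i+\frac{a^2}{2\Lambda}.$$

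*Proof.* See Appendix A. The interpolation technique is due to [12], and constant-gradient hard instances appear in [9], [11]. ∎

We also need to prescribe the gradient in modulus rounds. For a finite set $\mathcal Z\subset\mathbb R$, $R\ge0$ and $\rho>0$, define

$$h(t)=\Big(1-\frac{(\operatorname{dist}(t,\mathcal Z)-R)_+}{\rho}\Big)_+,\qquad H(t)=\int_{-\infty}^th,\tag{1}$$

with $h=0$ if $\mathcal Z$ is empty. The function $h$ takes values in $[0,1]$, equals $1$ on $\mathcal Z$, and is $1/\rho$-Lipschitz. Moreover, $0\le H\le|\mathcal Z|(2R+\rho)$.

### B. Identical Local Losses

**Theorem 1.** Let $l\ge2$. For every deterministic PS with $N$ rounds, at most $M$ of which are modulus rounds, there is an instance with identical losses such that

$$\min_n\|\nabla F(w_n)\|^2\ge\frac{L\Delta}{8M+4\frac{N-1}{l-1}+2}.\tag{2}$$

If $M=0$, there is such an instance with

$$\|\nabla F(w_n)\|^2=\frac{L\Delta}{\frac{N-1}{l}+\frac12}\quad\text{for all }n.\tag{3}$$

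*Proof.* Let $a^2=L\Delta/\big(4M+2\frac{N-1}{l-1}+1\big)$. Run the PS, answering $-1$ for every sign and $-ae_1$ for every delivered gradient. This fixes the iterates and the modulus rounds.

Take $\Lambda=L/2$. By Lemma 1, some $i\ne1$ has $P_i\le\frac{2a^2(N-1)}{L(l-1)}$. Let $f$ be the function of Lemma 2 for this $i$. In (1), take $R=0$ and $\rho=4a/L$, and let $\mathcal Z$ consist of the values $w_n^{(1)}-w_n^{(i)}$ in the modulus rounds. Give every device the loss

$$F(w)=f(w)-aH\big(w^{(1)}-w^{(i)}\big).$$

Both terms are $L/2$-smooth, and the gap is at most $P_i+a^2/L+4Ma^2/L\le\Delta$. Writing $h_n=h(w_n^{(1)}-w_n^{(i)})$, we have

$$\nabla F(w_n)=-a\big[h_ne_1+(1-h_n)e_i\big].$$

All its signs are $-1$, and it equals $-ae_1$ in modulus rounds. The PS therefore produces exactly these iterates on $F$. Since $\|\nabla F(w_n)\|^2\ge a^2/2$, (2) follows.

For (3), let $a^2$ be its right-hand side and take $\Lambda=L$. Choose $i$ with $P_i\le(N-1)a^2/(Ll)$, and set $F=f$. ∎

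**Remark 1.** Suppose that all signs arrive and the pattern of lost moduli is fixed. Theorem 1 then covers SP-FL with any compensation vector computed from past packets or from a fixed seed. This includes the historical global and local gradients tested in [1]. The stochastic quantizer of [1] is exact on the delivered gradient $-ae_1$. In (3), the gradient is the same at every iterate, so reporting its norm would not help.

### C. Heterogeneous Local Losses

For $K\ge2$ and $l\ge10$, define

$$\kappa_-^2=\max_{B,m}\frac{(B-1)(m-1)}{m-1+(K/\lfloor K/B\rfloor)^2},\qquad\kappa_+^2=\min\big\{K-1,\ (l/4)^{1/3}+1\big\},\tag{4}$$

where the maximum is over integers $2\le B\le K$ and $m\ge2$ with $B(m+1)\le l$.

Take the largest $B\le K$ with $B^3+B\le l$, and $m=B^2$. Since $K/\lfloor K/B\rfloor<2B$, this gives $\kappa_-^2\ge3(B-1)/19$. Conversely, each term in the maximum is at most $\min\{B,l/B^2\}$. Hence both $\kappa_-$ and $\kappa_+$ are $\Theta(\min\{\sqrt K,l^{1/6}\})$. If $K^3/l\to0$, the choice $B=K$, $m=\lfloor l/K\rfloor-1$ shows that both are $(1+o(1))\sqrt{K-1}$.

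**Theorem 2.** Let $K\ge2$, $l\ge10$ and $0<G\le\kappa_-\zeta$. For any $N$, every deterministic PS with at most $M$ modulus rounds has, on some instance, error at least

$$G\Big(1-\frac{24G^2(l+3M)}{L\Delta}\Big).$$

*Proof.* See Appendix B. ∎

**Theorem 3.** Let $K\ge2$ and $\zeta>0$. For any $l$ and $N$, every deterministic PS with at most $M$ modulus packets has, on some instance, error at least

$$\min\Big\{\frac\zeta{18},\ \sqrt{\frac{L\Delta}{54(1+M/K)}}\Big\}.$$

*Proof.* See Appendix C. ∎

**Remark 2.** In both constructions, each device sends the same sign packet at every point of $\mathbb R^l$. Extra power or retransmissions for these packets therefore add no information. The analysis in [1] treats lost moduli as a secondary effect, because its upper bound diverges only when signs are lost. In the regimes of Theorems 2 and 3, the number of delivered moduli sets the limit.

### D. Randomized Servers and Random Packet Losses

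The preceding instances depend on the packet-loss pattern. Now let $w_n$ and $\mathcal S_n$ also depend on randomness that is independent of the instance, such as fading.

**Theorem 4.** There is an absolute constant $C$ with the following property. Suppose that, whatever the past, each round is a modulus round with probability at most $p$. Let $J\ge1$ be an integer with

$$L\Delta\ge CJ\varepsilon^2,\qquad pN\le J/8,\qquad l\ge\big(CNJ\ln^2(16J)\big)^6.$$

Then, for every randomized PS, there is an instance with identical losses on which $\min_n\|\nabla F(w_n)\|>\varepsilon$ with probability at least $1/2$.

*Proof.* See Appendix D. ∎

In such dimensions, $\Omega(T/p)$ rounds are needed. For identical losses and delivery probability $p$, gradient descent that discards all lone sign packets already achieves this order.

## IV. Matching Aggregation Schemes

### A. Agreement-Weighted Compensation

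For coordinate $i$, let $\sigma_i$ be the majority sign, with ties broken arbitrarily. Let $\theta_i\in[0,1]$ be the number of minority votes divided by the number of majority votes. Put $c_0=(2l)^{1/3}/3$ and $c=\sqrt{c_0^2+1}$, and define $d\in[-1,1]^l$ by

$$d^{(i)}=\begin{cases}\sigma_i,&\theta_i=0,\\0,&\theta_i>0,\ \kappa_+^2=K-1,\\\sigma_i(1-c\theta_i)_+/(2\kappa_+),&\theta_i>0,\ \kappa_+^2<K-1.\end{cases}\tag{5}$$

When $\kappa_+^2=K-1$, this applies the unanimity mask of [5] to the signs.

**Lemma 3.** Under Assumption 2, the gradient $g=\nabla F(w)$ satisfies $\langle g,d\rangle\ge\|g\|-\kappa_+\zeta$.

*Proof.* See Appendix E. ∎

Given a target $\varepsilon>\zeta$, set $\eta=(\varepsilon-\kappa_+\zeta)_+/(Ll)$. The PS proceeds as follows.

1. *Modulus round:* Pick $k\in\mathcal S_n$, and set $w_{n+1}=w_n-\nabla F_k(w_n)/L$ and $\omega_n=\varepsilon/L$.
2. *Other rounds:* Set $w_{n+1}=w_n-\eta d$ and $\omega_n=\eta$.
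3. *Output:* Return $w_n$ with probability proportional to $\omega_n$.

**Theorem 5.** Let $K\ge2$ and $\varepsilon>\zeta$. For any pattern with $M'$ modulus rounds, which need not be known in advance, this scheme attains $\varepsilon$ if

$$M'(\varepsilon^2-\zeta^2)+\frac{N-M'}{l}(\varepsilon-\kappa_+\zeta)_+^2\ge2L\Delta.\tag{6}$$

For every $\varepsilon>0$, $\lceil2T\rceil$ rounds that deliver all $K$ moduli also suffice.

*Proof.* Write $g_n=\nabla F(w_n)$. By smoothness, a modulus round decreases $F$ by at least

$$\frac{\|g_n\|^2-\|\nabla F_k(w_n)-g_n\|^2}{2L}\ge\omega_n(\|g_n\|-\varepsilon)+\frac{\varepsilon^2-\zeta^2}{2L}.$$

By Lemma 3, any other round decreases it by at least

$$\eta(\|g_n\|-\kappa_+\zeta)-\frac{L\eta^2l}2=\omega_n(\|g_n\|-\varepsilon)+\frac{(\varepsilon-\kappa_+\zeta)_+^2}{2Ll}.$$

The total decrease is at most $\Delta$, so (6) gives $\sum_n\omega_n(\|g_n\|-\varepsilon)\le0$. When all $K$ moduli arrive, the PS steps along $g_n$ itself, and the first inequality holds with $\zeta=0$. ∎

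### B. The Sign–Modulus Trade-off

**Corollary 1.** Let $K\ge2$, $l\ge10$, $T=L\Delta/\varepsilon^2$ and $N\ge3T$. A deterministic PS that may schedule its $M$ modulus packets can attain $\varepsilon$ subject to the following conditions.

| Accuracy | Necessary | Sufficient |
|---|---|---|
| $\varepsilon\ge2\kappa_+\zeta$ | $M+N/l\ge(T-2)/8$ | $M+N/l\ge8T$ |
| $2\zeta\le\varepsilon\le\kappa_-\zeta/2$ | $M\ge T/576-l/3$ | $M\ge3T$ |
| $\varepsilon<\zeta/18$ | $M\ge K(T/54-1)$ | $M\ge K\lceil2T\rceil$ |

*Proof.* Necessity follows from Theorem 1, Theorem 2 with $G=2\varepsilon$, and Theorem 3, respectively. Sufficiency follows from Theorem 5. For the first two rows, request one packet in each of $\min\{M,N\}$ rounds. ∎

The same proof works with each factor $2$ in the first column replaced by any fixed number larger than $1$, with different constants. The transition at $\zeta\sqrt{K-1}$ is therefore sharp when $K^3/l\to0$ and $T/l\to\infty$.

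**Remark 3.** For identical losses, the scheme takes steps of size $1/L$ and replaces missing moduli by the constant vector $(\varepsilon/l)\mathbf 1$. By Theorem 1, no deterministic compensation rule improves on this vector's worst-case packet requirement by more than a constant factor when $T\ge4$.

### C. The Optimal Constant for Signs Alone

For identical losses and $M=0$, sign descent guarantees error $\sqrt{2lL\Delta/N}$. This is a factor $\sqrt2$ above (3). We close the gap by reacting to sign changes, an idea that goes back to Rprop [16].

Divide the steps into epochs of length $W=\lceil l^{1/4}\rceil$. At the start of an epoch, record the current signs $\sigma$ and make all coordinates active. In each step, move every active coordinate $i$ by $-\eta\sigma_i$. Then freeze, for the rest of the epoch, each coordinate whose new sign differs from $\sigma_i$.

**Theorem 6.** Suppose that the losses are identical, $M=0$, and $N-1$ is a positive multiple of $W$. With a suitable $\eta$, this scheme has error at most

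$$\sqrt{(1+9l^{-1/4})\,\frac{lL\Delta}{N-1}}.$$

Hence the optimal deterministic error is $(1+o(1))\sqrt{lL\Delta/N}$ as $l\to\infty$ and $N/l\to\infty$.

*Proof.* See Appendix F. ∎

## V. Numerical Evaluation of the Bounds

We evaluate the formulas at the default parameters of [1], $K=20$ and $l=60{,}000$. No training experiments were run.

Taking $B=20$ and $m=2999$ in (4) gives $\kappa_->4.09$, while $\kappa_+=\sqrt{19}<4.36$. Signs alone therefore attain every $\varepsilon\ge4.36\zeta$, given enough rounds. For a fixed $\varepsilon\le4.09\zeta$ and large $L\Delta$, every deterministic PS needs $\Omega(T)$ modulus packets.

With three quantization bits, a modulus packet is about three times as long as a sign packet. Its worst-case value to a deterministic PS is of order $l$ sign rounds, even with identical data.

## VI. Conclusion

We have characterized the sign–modulus trade-off for deterministic servers in the three regimes of Corollary 1, up to constant factors and the stated additive terms. At coarse accuracy, order $l$ rounds of signs replace one modulus packet. At finer accuracy, with $T\gg l$, no number of sign packets lowers the order of the modulus requirement. These exchange rates are not claimed for randomized servers, for which we proved only the high-dimensional bound of Theorem 4.

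## Appendix A: Proof of Lemma 2

Put $g=-ae_i$. Let $-f_n$ be the largest $i$-profit of a walk ending at $n$, so that $-P_i\le f_n\le0$. Extending a walk by one edge from $n$ to $q$ gives

$$f_n-f_q-\langle g,w_n-w_q\rangle+\frac\Lambda4\|w_n-w_q\|^2\ge0.\tag{7}$$

Let $p_n=w_n-g/\Lambda$, and write $p_\alpha=\sum_n\alpha_np_n$ for a probability vector $\alpha$. Define

$$Q(w)=\min_\alpha\Big\{\Lambda\|w-p_\alpha/2\|^2+\sum_n\alpha_n\Big(f_n+\frac\Lambda4\|p_n\|^2\Big)\Big\},\qquad f(w)=Q(w)-\frac\Lambda2\|w\|^2.$$

The function $Q$ is the Moreau envelope of a convex function, so it is convex and $2\Lambda$-smooth. Hence $f$ is $\Lambda$-smooth. Rearranging gives

$$f(w)=\min_\alpha\Big\{\frac\Lambda2\|w-p_\alpha\|^2+\frac\Lambda4\sum_n\alpha_n\|p_n-p_\alpha\|^2+\sum_n\alpha_nf_n\Big\}\ge-P_i.$$

The objective defining $Q$ is convex in $\alpha$. At $w=w_q$ and $\alpha=e_q$, its derivative in the direction $e_n-e_q$ is the left-hand side of (7). Thus $\alpha=e_q$ is optimal, and

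$$\nabla f(w_q)=\Lambda(w_q-p_q)=g,\qquad f(w_q)=f_q+\frac{a^2}{2\Lambda}\le\frac{a^2}{2\Lambda}.\qquad∎$$

## Appendix B: Proof of Theorem 2

We first construct a monotone function that stays close to the coordinate mean, although its gradient is usually close to a basis vector. For $x\in\mathbb R^m$, write $x_j$ for its entries and $\bar x$ for their mean.

**Lemma 4.** Let $m\ge2$ and $r>0$. There is a $1/r$-smooth $\varphi:\mathbb R^m\to\mathbb R$ such that $0\le\bar x-\varphi(x)\le1$ and $\nabla\varphi$ is always a probability vector. Moreover, for $X$ uniform on $[0,m)^m$ and every $x$,

$$\mathbb E\|\nabla\varphi(x+X)\|^2\ge1-2(m-1)r.$$

*Proof.* Let

$$\psi(x)=\max\Big\{t:\sum_j\lfloor x_j-t\rfloor\ge0\Big\}.$$

Then $\bar x-1\le\psi(x)\le\bar x$. The function is nondecreasing and satisfies $\psi(x+t\mathbf1)=\psi(x)+t$, so it is Lipschitz.

Suppose that the fractional parts of $x$ are distinct. The sum then falls in unit jumps as $t$ increases, so

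$$\psi(x)=x_i+\frac1m\sum_j\lfloor x_j-x_i\rfloor,$$

where the *pivot* $i$ is the unique index for which the last sum is divisible by $m$. In particular, $\nabla\psi(x)=e_i$.

Set $\varphi(x)=\mathbb E\psi(x+r\xi)$, with $\xi$ standard Gaussian. The bounds on $\bar x-\varphi$ persist, and $\nabla\varphi(x)$ is the law of the pivot of $x+r\xi$. The $L^1$ distance between the densities of $x+r\xi$ and $x'+r\xi$ is at most $\|x-x'\|/r$, which proves smoothness.

Let $\xi'$ be an independent copy of $\xi$. Then $\mathbb E\|\nabla\varphi(x+X)\|^2$ is the probability that $Y=x+X+r\xi$ and $Y'=x+X+r\xi'$ have the same pivot.

Given $\xi$ and $\xi'$, the vector $Y$ is uniform modulo $m\mathbb Z^m$. Rank its fractional parts from $0$ to $m-1$. The pivot is the index whose rank equals $\sum_j\lfloor Y_j\rfloor$ modulo $m$. It is therefore uniform, and independent of the fractional parts and of $\xi,\xi'$.

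A pivot $i$ can change only if $\lfloor Y_j-Y_i\rfloor\ne\lfloor Y'_j-Y'_i\rfloor$ for some $j\ne i$. For fixed $i$ and $j$, this event depends only on the fractional parts and on $\xi,\xi'$. Its probability is at most $r\,\mathbb E|\xi_j-\xi_i-\xi'_j+\xi'_i|\le2r$. A union bound over $j$ finishes the proof. ∎

We now prove the theorem. Let $B,m$ attain the maximum in (4), and set $\delta=12G^2(l+3M)/(L\Delta)$. We may assume $\delta<1/2$, since the claim is otherwise trivial. Define

$$j=\lfloor K/B\rfloor,\quad\theta=\frac j{K-j}\le\frac1{B-1},\quad a^2=\frac{G^2}{B(1-1/m)},\quad\rho=\frac{6a}L,\quad r=\frac\delta{2m}.$$

*Construction.* Use $B$ coordinate blocks $(x_b,z_b)\in\mathbb R^m\times\mathbb R$, and ignore any remaining coordinates. Give each block $j$ *owner* devices, with no device owning two blocks. Let $u=(\mathbf1/m,0)$, and let $e_z$ be the last basis vector of a block.

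Run the PS as if, on each block, every owner's gradient were $a(1+1/\theta)u$ and every other device's gradient were $-a(1+\theta)e_z$. This fixes the iterates, the modulus rounds and the output distribution.

Draw $X$ as in Lemma 4 and, independently, $R$ uniform on $[0,\rho/\delta]$. Set

$$\tilde\varphi(x)=\frac\rho r\big[\varphi(rx/\rho+X)-\bar X\big],\qquad\Psi_b(x,z)=\tilde\varphi(x)+H_b\big(z-\tilde\varphi(x)\big).$$

Here $H_b$ is given by (1), with $\mathcal Z$ the set of values of $z_b-\tilde\varphi(x_b)$ in the modulus rounds. Block $b$ contributes $a(1+1/\theta)\bar x_b$ to each owner's loss and $-a(1+\theta)\Psi_b$ to every other loss. Averaging gives

$$F=a\sum_b(\bar x_b-\Psi_b).$$

The gradient $\nabla\Psi_b=((1-h_b)\nabla\tilde\varphi,\,h_b)$ is a probability vector, and it equals $e_z$ in modulus rounds. The PS therefore receives exactly the simulated answers, for every $X$ and $R$.

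*Assumptions.* The function $\tilde\varphi$ is $1/\rho$-smooth, so $\Psi_b$ is $3/\rho$-smooth. Each $F_k$ is separable across blocks, and is thus smooth with constant $6a/\rho=L$.

We have $0\le\bar x-\tilde\varphi\le2m\rho/\delta$ and $0\le H_b\le3M\rho/\delta$. Since $a^2B\le2G^2$ and $2m\le l$, the gap is at most

$$\frac{6a^2B(2m+3M)}{\delta L}\le\Delta.$$

On block $b$, an owner's gradient differs from $\nabla F$ by $a(u/\theta+\nabla\Psi_b)$. Every other device's gradient differs by $-\theta$ times this vector. Since $1+1/\theta=K/j$,

$$\|u/\theta+\nabla\Psi_b\|^2\le\frac{m-1+(K/j)^2}{m}.$$

Each device owns at most one block, and $1+(B-1)\theta^2\le B/(B-1)$. Its total squared deviation is therefore at most $G^2/\kappa_-^2\le\zeta^2$.

*Error.* Fix an iterate, and define

$$U_b=\big(\|\nabla\tilde\varphi(x_b)\|^2-1/m\big)\,\mathbb 1\{h_b\in\{0,1\}\}\in[0,1-1/m].$$

Checking the cases $h_b=0$ and $h_b=1$ shows that $\|u-\nabla\Psi_b\|^2\ge U_b$. Given $X$, the event $0<h_b<1$ confines $R$ to an interval of length $\rho$, so it has probability at most $\delta$. Lemma 4 then gives $\mathbb EU_b\ge(1-\delta)^2(1-1/m)$. Consequently,

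$$\mathbb E\|\nabla F\|\ge a\,\mathbb E\sqrt{\textstyle\sum_bU_b}\ge\frac{a\sum_b\mathbb EU_b}{\sqrt{B(1-1/m)}}\ge(1-2\delta)G.$$

The output distribution does not depend on $(X,R)$. Some realization therefore has error at least $(1-2\delta)G$. ∎

## Appendix C: Proof of Theorem 3

Let $a=\min\{\zeta/6,\sqrt{L\Delta/(6(1+M/K))}\}$ and $\rho=3a/L$. Set $b_k=2a$ for $\lceil K/2\rceil$ devices. Give the others the common negative value for which $\sum_kb_k=0$. Then $2a\le|b_k|\le4a$.

Run the PS as if $\nabla F_k=(b_k+a)e_1$. Let $h_k$ be given by (1), with $R=0$ and with $\mathcal Z$ the set of values $w_n^{(1)}$ for which $k\in\mathcal S_n$. For $X$ uniform on $[0,2\pi)$, let $F_k$ depend only on $t=w^{(1)}$, with

$$F_k'(t)=b_k+a\big[h_k(t)+(1-h_k(t))\cos(t/\rho+X)\big].$$

This derivative always has the sign of $b_k$, and it equals $b_k+a$ whenever device $k$ delivers its moduli. All simulated answers are therefore correct. The smoothness constant is at most $3a/\rho=L$, and the dissimilarity is at most $6a\le\zeta$.

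Let $\bar h=\frac1K\sum_kh_k$, so that $\int\bar h\le M\rho/K$. Writing $Y=\cos(t/\rho+X)$, we have $F'=aY+a\bar h(1-Y)$. The gap is thus at most $2a\rho(1+M/K)\le\Delta$.

For fixed $t$, the variable $Y$ is symmetric with $\mathbb E|Y|=2/\pi$, and $\bar h$ does not depend on $X$. Hence

$$\mathbb E|F'(t)|\ge a\max\{\bar h,\ 2(1-\bar h)/\pi\}\ge a/3.$$

Averaging over the output and then fixing $X$ proves the claim. ∎

## Appendix D: Proof of Theorem 4

The chain below is a simplified form of the one in [8]. Limiting progress to rare rounds follows [15]. The new component is a random box that prevents the signs from revealing the coordinates of the chain.

*Construction.* Put $W=\sqrt l$ and $\delta=1/\ln(16J)$. Independently draw exponential variables $c_1,\dots,c_l$ with mean $\delta$, and uniform *hidden indices* $i_1,\dots,i_J$.

Call the draw *good* if the hidden indices are distinct, every $c_{i_j}\le1$, and $\|c\|^2\le9l$. The three conditions fail with probability at most $J^2/l$, $1/16$ and $2\delta^2/9$, respectively. For large $C$, the draw is therefore good with probability at least $7/8$.

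For a good draw, let $b_i=3$ at hidden indices and $b_i=c_i$ elsewhere. Write

$$V(x)=\operatorname{dist}^2\Big(x,\prod_i[0,b_i]\Big),\qquad v=V/W,\qquad y_j=x_{i_j}.$$

Fix two nondecreasing $C^\infty$ functions. The first, $\chi$, vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. The second, $\Phi\ge0$, has $\Phi'\ge1$ on $[-1,2]$ and $\Phi'=0$ outside $[-2,3]$. Define

$$\Gamma(x)=\Phi(y_1)+\sum_{j=2}^J\chi(y_{j-1}-1)\Phi(y_j),$$

$$f(x)=W\int_0^v\big(1-\chi(t-3)\big)dt-\big(1-\chi(v-1)\big)\Gamma(x)+\chi(v-2)\sqrt{1+\|x\|^2}.$$

*Smoothness and gap.* On $\{v\le4\}$, we have $\|\nabla v\|\le4/\sqrt W$ and $\|x\|\le8W$, and $\nabla v$ is $2/W$-Lipschitz. Also $\Gamma=O(J)$, $\|\nabla\Gamma\|=O(\sqrt J)$ and $J\le W$. The Hessian of $\Gamma$ is tridiagonal in $y$, with bounded entries.

The product rule therefore bounds the Hessian of $f$, almost everywhere on this set, by an absolute constant. For $v\ge4$, $f$ is a constant plus $\sqrt{1+\|x\|^2}$. Thus $f$ is $L_0$-smooth for an absolute $L_0$, and $f(0)-\inf f=O(J)$.

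*Gradients.* We have

$$\nabla f=A\nabla V-\big(1-\chi(v-1)\big)\nabla\Gamma+\chi(v-2)\frac{x}{\sqrt{1+\|x\|^2}},$$

where the scalar $A$ is nonnegative, and $A\ge1$ for $v\le3$. In no coordinate do two of these terms have opposite signs, because $\partial_i\Gamma\ge0$ everywhere and $\partial_i\Gamma=0$ when $x_i>b_i$. Therefore:

- if $v\le2$, then $\partial_if>0$ exactly when $x_i>b_i$;
- if $v>2$, then $\partial_if>0$ exactly when $x_i>0$.

The first term has norm at least $2$ when $V\ge1$ and $v\le3$. The third has norm at least $1/\sqrt2$ when $v\ge3$. If $V<1$ and $j$ is the first index with $y_j<2$, then $\partial_{i_j}f\le-1$. Hence

$$\|\nabla f(x)\|\le1/2\quad\Longrightarrow\quad V(x)<1\ \text{ and }\ y_J\ge2.\tag{8}$$

*Simulation.* At each query $x$, scan the unexposed coordinates in order. Whenever $x_i>c_i$, *expose* $i$ and read $c_i$. Stop early if the squared overshoots $(x_i-c_i)^2$ found in this scan sum to at least $4W$. In a modulus round, *reveal* the next hidden index after the scan, and exclude it from later scans.

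After an early stop, answer according to $\sqrt{1+\|x\|^2}$. Otherwise, answer using the sign rules and gradient formula above. In doing so, treat unexposed coordinates as satisfying $x_i\le b_i$, use $b_i=3$ for revealed indices, and keep only the revealed terms of $\Gamma$.

Suppose that the draw is good, no scan exposes an unrevealed hidden index, and fewer than $J$ modulus rounds occur. An early stop then implies $v\ge4$. A complete scan implies $y_j\le c_{i_j}\le1$ for every index not yet revealed at that scan, so the omitted terms of $\Gamma$ and their gradients vanish. All simulated answers are therefore correct. Since $i_J$ is never revealed, (8) gives $\|\nabla f\|>1/2$ at every query.

*Probability.* Let $\tau=l^{-1/6}$. Given the simulation so far, an unexposed $c_i$ is known only to exceed some value. By memorylessness, its conditional density is at most $1/\delta$. Each test therefore yields an overshoot in $(0,\tau\delta]$ with probability at most $\tau$. A scan finds at most $4W/(\tau\delta)^2+1$ larger overshoots. The expected number of exposures per round is thus at most $6l^{5/6}/\delta^2$.

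Each hidden index is independent of the simulation until it is revealed. The probability that some hidden index is exposed before then is at most $6NJ/(\delta^2l^{1/6})\le1/8$, for $C\ge48$. By Markov's inequality, $J$ or more modulus rounds occur with probability at most $1/8$.

All three conditions therefore hold with probability at least $5/8$. Hence some good draw keeps every gradient norm above $1/2$ with probability at least $1/2$. For large $C$, the loss

$$F(w)=\frac{4L_0\varepsilon^2}{L}\,f\Big(\frac{Lw}{2L_0\varepsilon}\Big)$$

satisfies Assumption 1, and $\nabla F=2\varepsilon\nabla f$. Applying the argument to the rescaled queries proves the theorem. ∎

## Appendix E: Proof of Lemma 3

The case $\zeta=0$ is immediate, so rescale to $\zeta=1$. Put $y_i=\sigma_ig^{(i)}$. Let $v_i$ be the variance, across devices, of the $i$-th partial derivative. Then $\sum_iv_i\le1$.

If a fraction $\pi<1$ of the devices deviate from the mean by at least $t\ge0$ in the same direction, the remaining devices must balance them. This gives $v_i\ge t^2\pi/(1-\pi)$. For $\theta_i>0$, apply this fact to the minority when $y_i\ge0$ and to the majority when $y_i<0$. Since no device deviates by more than $1$,

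$$y_i\ge0\ \Rightarrow\ y_i\le1,\ \ v_i\ge\theta_iy_i^2;\qquad\quad y_i<0\ \Rightarrow\ v_i\ge y_i^2/\theta_i.\tag{9}$$

Write $g=g'+g''$, where $g'$ is supported on the unanimous coordinates and $g''$ on the others. The unanimous coordinates contribute $\|g'\|_1\ge\|g'\|$ to $\langle g,d\rangle$. It remains to show that $\langle g'',d\rangle\ge\|g''\|-\kappa_+$.

If $\kappa_+^2=K-1$, then (9) and $\theta_i\ge1/(K-1)$ give $\|g''\|\le\kappa_+$, which suffices.

Otherwise, put $u_i=(1-c\theta_i)_+$. We claim that, whenever $\theta_i>0$,

$$u_iy_i\ge y_i^2-cv_i-\frac1{27c_0^2}.\tag{10}$$

If $y_i\ge0$, then $u_iy_i\ge u_iy_i^2\ge y_i^2-cv_i$. If $y_i<0$, then $cv_i-y_i^2\ge(c/\theta_i-1)y_i^2\ge0$, which settles the case $u_i=0$. In the remaining case $\theta_i<1/c$, and

$$u_i|y_i|-\Big(\frac c{\theta_i}-1\Big)y_i^2\le\frac{\theta_i(1-c\theta_i)^2}{4(c-\theta_i)}\le\frac{4/(27c)}{4(c-1/c)}=\frac1{27c_0^2}.$$

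This proves (10). Since $c+l/(27c_0^2)\le\frac32c_0+1=\kappa_+^2$, summing (10) gives

$$\langle g'',d\rangle\ge\frac{\|g''\|^2-\kappa_+^2}{2\kappa_+}\ge\|g''\|-\kappa_+.\qquad∎$$

## Appendix F: Proof of Theorem 6

Consider a step from $x$ to $y$, with gradients $g_x$ and $g_y$. Every $L$-smooth function satisfies [12]

$$F(y)-F(x)\le\frac12\langle g_x+g_y,y-x\rangle+\frac L4\|y-x\|^2-\frac{\|g_y-g_x\|^2}{4L}.$$

Let $\mathcal A$ and $\mathcal A'$ be the active sets before and after the step, and let $q=|\mathcal A\setminus\mathcal A'|$. A newly frozen coordinate has changed sign, so $|g_y^{(i)}|\le|g_y^{(i)}-g_x^{(i)}|$. These coordinates contribute at most $\frac\eta2\sqrt q\,\|g_y-g_x\|$ to $\frac12\langle g_y,y-x\rangle$. Completing the square gives

$$F(y)-F(x)\le-\frac\eta2\big(\|g_x|_{\mathcal A}\|_1+\|g_y|_{\mathcal A'}\|_1\big)+\frac{L\eta^2}4(l+q).$$

The values of $q$ sum to at most $l$ in each epoch.

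Every frozen partial derivative has changed sign during the epoch. Its modulus is therefore at most the sum of its absolute increments over the epoch. By the triangle inequality, the frozen part of the gradient has norm at most $WL\eta\sqrt l$.

Give $w_1$ and $w_N$ output weight $1/2$, and give the other iterates weight $1$. Summing over all steps yields

$$\mathbb E\|\nabla F(\hat w)\|\le\frac\Delta{\eta(N-1)}+\frac{L\eta l}4\Big(1+\frac1W+\frac{4W}{\sqrt l}\Big).$$

The last factor is at most $1+9l^{-1/4}$, and optimizing $\eta$ gives the stated bound. For general $N$, discard fewer than $W$ rounds. Comparison with (3) gives the asymptotic formula. ∎
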